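# Effects of unrecorded, confounded intervening variables: sharp bounds and the attainable lengths of confidence intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wen, Sarvet and Stensrud (2023) identify the effect of an unrecorded intervening variable by the frontdoor formula and estimate it at rate $n^{-1/2}$. They assume that this variable always equals the exposure. We determine what survives when it is only positively associated with the exposure and may depend on the unmeasured exposure–outcome confounder. We keep the rest of their graph, take the exposure, intervening variable and outcome to be binary, and omit covariates.

We first derive sharp bounds on the effect. Our main result concerns observed laws with positivity, an exposure–mediator association, and outcome probabilities bounded away from 0 and 1. At every such law, the median length $\ell_n$ of a uniformly valid confidence interval with level above 75% satisfies $\sum_n(n\ell_n)^{-2}<\infty$. This holds even if the probability of disagreement with the exposure is known to be below a fixed $\varepsilon>0$. Thus neither $n^{-1/2}$ nor $(\log n/n)^{1/2}$ is attainable. The condition is exact: every nonincreasing sequence that satisfies it is attained at some such law. For integer-valued mediators, we construct one interval whose length has the optimal order at every such law where the log odds of exposure is linear in the mediator.

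## 1. Introduction

Many exposures of public health interest cannot be manipulated, although their perception by a decision maker can. Wen, Sarvet and Stensrud (2023), henceforth WSS, call such a perception an *intervening variable*. They show that its effect is identified despite unmeasured exposure–outcome confounding, and they construct efficient estimators. The intervening variable need not be recorded, because their first assumption, *determinism*, equates it with the exposure.

Perceptions are seldom free of error. An investigator who doubts determinism might hope to let the data vouch for it, and this is sometimes possible. Suppose that certain mediator values are overwhelmingly more common among the unexposed. Then few exposed individuals can have been mistaken for unexposed. If the mediator likelihood ratio is unbounded in both directions, the observed law implies determinism.

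In this article we show that the data can never provide this assurance quickly enough for $\sqrt n$ inference. The mediator values that rule out misperception are the values that receive large weights in the frontdoor formula. When they are rare, substantial misperception goes undetected. When they are common, the little that goes undetected is amplified by the weights. An exact integral identity links these two effects. It yields a necessary and sufficient condition for a nonincreasing sequence of interval lengths to be attainable at some nondegenerate law.

### 1.1 Related approaches

The estimand of WSS builds on the frontdoor formula (Pearl, 1995), separable effects (Robins and Richardson, 2010) and the indirect effect of Fulcher et al. (2020). Glynn and Kashin (2018) give bias formulas for frontdoor adjustment, and Ding and VanderWeele (2016) give sensitivity bounds for mediator–outcome confounding. Recent bounds for separable effects relax conditions other than determinism (arXiv:2512.11549; arXiv:2612.15458). Bonvini and Kennedy (2022) bound the average treatment effect when a specified fraction of the population is confounded. In our setting the corresponding fraction is itself constrained by the data.

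Without determinism, the two observed mediator laws are mixtures of two latent laws. The two-parameter description of such mixtures, and their identification from unbounded likelihood ratios, are due to Scott, Blanchard and Handy (2013) and Henry, Kitamura and Salanié (2014). Our sharp bounds combine that description with the contamination argument of Horowitz and Manski (1995).

Two obstacles to $\sqrt n$ inference are known separately. Mixing proportions identified from tails can be slow to estimate (Jochmans, Henry and Salanié, 2017), and so can means with heavy-tailed weights (Khan and Tamer, 2010). Neither obstacle gives our result, because each is absent at some laws (Section 6). To our knowledge, it has not been shown that they cannot be avoided together, or how closely $n^{-1/2}$ can be approached.

We assess intervals one law at a time, following Cai, Low and Xia (2013). Our interval uses a one-sided bound on a mixing proportion, an idea found in Blanchard, Lee and Scott (2010). We compute that bound from the exceedance counts of Rosenbaum (1953).

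**Example 1 (Unrecognized chronic pain).** In the running example of WSS, the exposure is chronic pain, the mediator is opioid use and the outcome is death. The intervening variable is the doctor's perception of pain, and the policy of interest sets it to "absent". A doctor may, however, overlook pain. Whether this happens may depend on social and psychological factors that also affect mortality. Among patients in pain, those whose pain is overlooked then have both fewer prescriptions and a different prognosis.

Section 2 states the model and Section 3 gives the sharp bounds. Section 4 contains the lower bound for confidence intervals and the characterization of attainable lengths. Section 5 presents a matching interval. We illustrate the results in Section 6 and discuss their scope in Section 7. Proofs are in the appendices.

## 2. Observed and counterfactual data structure

We observe $n$ independent copies of $(A,M,Y)$ with law $P$. The exposure $A$ takes the values $a^\dagger$ and $a^\circ$, abbreviated $\dagger$ and $\circ$. The mediator $M$ takes values in a standard Borel space, and $Y$ is binary. The intervening variable $A_M\in\{\dagger,\circ\}$ and a confounder $U$ are unrecorded.

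Let $M^x$ and $Y^x$ be the counterfactuals when $A_M$ is set to $x$. The estimand is $\Psi=E(Y^\dagger)$. In Example 1, $\dagger$ denotes absence of pain.

Write $p_a=P(A=a)$, let $F_a$ be the law of $M$ given $A=a$, and put $b_a(m)=E(Y\mid A=a,M=m)$.

**Assumption 1 (Positivity).** $0<p_\dagger<1$, and $F_\dagger,F_\circ$ have positive densities $f_\dagger,f_\circ$ with respect to a common measure $\mu$.

**Assumption 2 (Causal structure).** $M=M^{A_M}$ and $Y=Y^{A_M}$. For each $x$, $M^x$ is independent of $(U,A,A_M)$. There is a function $k$, not depending on $x$, such that
$$P(Y^x=1\mid U,A,A_M,M^x=m)=k(U,A,m).$$

**Assumption 3 (Positive association).** $P(A_M=\dagger\mid A=\dagger)>P(A_M=\dagger\mid A=\circ)$.

Assumption 2 describes the extended graph of WSS, with the arrow $A\to A_M$ no longer deterministic and an arrow $U\to A_M$ permitted. Randomizing $A_M$ removes both arrows, so their dismissible component conditions continue to hold. Of their four identifying assumptions, only determinism is dropped.

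Let $\mathcal C_\varepsilon$ be the set of causal models that satisfy Assumptions 1–3 and $P(A_M\ne A)\le\varepsilon$. Determinism corresponds to $\mathcal C_0$. On $\mathcal C_0$, $\Psi$ equals the frontdoor formula
$$\Psi_F=p_\dagger E(Y\mid A=\dagger)+p_\circ\int b_\circ\,dF_\dagger .$$

We use the notation
$$r=f_\dagger/f_\circ,\qquad \delta=f_\dagger-f_\circ,\qquad D=\int\delta_+\,d\mu .$$
Here $r$ is the weight in the efficient influence function of WSS, and $D$ is the total variation distance between $F_\dagger$ and $F_\circ$. Expectation under $F_\dagger$ is written $E_\dagger$.

**Definition 1 (Nondegenerate law).** $P$ is nondegenerate if it satisfies Assumption 1, $D>0$, and $\kappa\le b_a(m)\le1-\kappa$ for some $\kappa>0$ and all $a,m$.

At a nondegenerate law, the efficiency bound for $\Psi_F$ is finite exactly when $E_\dagger r<\infty$.

## 3. Sharp bounds on the effect of the intervening variable

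We measure the two kinds of misperception by
$$\lambda=\frac{P(A_M=\dagger\mid A=\circ)}{P(A_M=\dagger\mid A=\dagger)},\qquad
\gamma=\frac{P(A_M=\circ\mid A=\dagger)}{P(A_M=\circ\mid A=\circ)}.$$
In Example 1, $\lambda$ measures overlooked pain and $\gamma$ measures falsely perceived pain. Every model compatible with $P$ satisfies
$$\lambda\le\lambda_\infty:=\operatorname{ess\,inf}(1/r),\qquad \gamma\le\gamma_\infty:=\operatorname{ess\,inf}r .$$

Let $z_a^+(m)$ be the observed joint density at $A=a$, $M=m$, $Y=I\{\delta(m)>0\}$, and put $z_a^-=p_af_a-z_a^+$. For $\tau\ge0$ define
$$\Lambda_\dagger=p_\dagger\tau,\qquad \Lambda_\circ=p_\circ(1+\tau),\qquad q=\frac{1+\tau(1-\lambda)}{f_\circ-\lambda f_\dagger},$$
$$B^\pm(\lambda,\tau)=\sum_a\int|\delta|\min(\Lambda_a,\,qz_a^\pm)\,d\mu-(p_\circ+\tau)D .$$
Where the denominator of $q$ vanishes, the minimum is defined to be $\Lambda_a$.

**Theorem 1 (Sharp bounds).** *Let $P$ satisfy Assumption 1 with $D>0$. Fix $\bar\lambda\in[0,\lambda_\infty]$ and $\bar\gamma\in[0,\gamma_\infty]$, and put $\bar\tau=\bar\gamma/(1-\bar\gamma)$. Over the models in $\mathcal C_1$ that have observed law $P$ and satisfy $\lambda\le\bar\lambda$ and $\gamma\le\bar\gamma$, the set of values of $\Psi-E(Y)$ is*
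$$\Big[-\max_{0\le\tau\le\bar\tau}B^-(\bar\lambda,\tau),\ \ \max_{0\le\tau\le\bar\tau}B^+(\bar\lambda,\tau)\Big].$$
*Both maximizations are concave.*

The choice $\bar\lambda=\bar\gamma=0$ returns the frontdoor formula. The choice $\bar\lambda=\lambda_\infty$, $\bar\gamma=\gamma_\infty$ imposes nothing beyond Assumptions 1–3.

**Corollary 1.**

*(a) At a nondegenerate law, $\Psi$ is identified in $\mathcal C_1$ if and only if $\lambda_\infty=\gamma_\infty=0$. In that case $\Psi=\Psi_F$.*

*(b) Suppose that $M$ is binary, Assumption 1 holds, and $F_\dagger\{1\}<F_\circ\{1\}$. The identified set for $\Psi$ in $\mathcal C_1$ is*
$$\big[P(Y=1,M=0),\ \ P(Y=1,M=0)+P(M=1)\big].$$

The interval in (b) is the assumption-free bound of Manski (1990) for setting $M$ to 0. It always contains $E(Y)$.

## 4. Attainable lengths of confidence intervals

Corollary 1(a) suggests that determinism might be dispensable for suitable mediators. We now ask how precise inference can be without it.

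**Definition 2 (Honest intervals and optimal length).** Fix $\alpha\in(0,1/4)$ and $\varepsilon\in(0,1]$. A possibly randomized interval $I_n$ is *honest* over a class of models if it contains $\Psi$ with probability at least $1-\alpha$ under each of them. The optimal length at $P$ is
$$\ell_n(P)=\inf\big\{\ell:\ P(|I_n|\le\ell)\ge\tfrac12\text{ for some }I_n\text{ honest over }\mathcal C_\varepsilon\big\}.$$

The interval in this definition may be designed for the particular law $P$. Lower bounds on $\ell_n(P)$ therefore apply to every honest procedure at that law.

Define
$$H(\lambda)=\int(\lambda f_\dagger-f_\circ)_+\,d\mu,\qquad H^*(\gamma)=\int(\gamma f_\circ-f_\dagger)_+\,d\mu,\qquad W(\lambda)=E_\dagger\min(1,\lambda r).$$
The functions $H$ and $H^*$ are continuous, convex and nondecreasing. They vanish at 0 and are at least 1 at 2. Hence there are unique $\lambda_n,\gamma_n\in(0,2]$ with $H(\lambda_n)=H^*(\gamma_n)=1/n$. These measure how much misperception a sample of size $n$ can conceal. Put
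$$w_n(P)=W(\lambda_n)+\gamma_n .$$

**Theorem 2 (Lower bound at each law).** *For every nondegenerate $P$ and every $n$,*
$$\ell_n(P)\ge c\,w_n(P),$$
*where $c>0$ depends only on $\alpha,\varepsilon,\kappa,D$ and $p_\dagger$.*

The next theorem determines how small this bound can be.

**Theorem 3 (Attainable lengths).**

*(a) For every nondegenerate $P$,*
$$\sum_{n\ge1}\frac{1}{\{n\,\ell_n(P)\}^{2}}<\infty\qquad\text{and}\qquad \sqrt n\,\ell_n(P)\to\infty .$$

*(b) Let $v_n>0$ be nonincreasing with $\sum_n(nv_n)^{-2}<\infty$. There is a nondegenerate $P$, with an integer-valued mediator and $E_\dagger r<\infty$, such that $\ell_n(P)=O(v_n)$.*

Thus no nondegenerate law admits honest intervals of length $O(\sqrt{\log n/n})$. For every $\eta>0$, some nondegenerate law admits length $O(\sqrt{(\log n)^{1+\eta}/n})$.

Part (a) rests on one identity. With $V(t)=E_\dagger\min(r,t)$,
$$\int_0^2\frac{H'(\lambda)}{W(\lambda)^2}\,d\lambda=\frac1{V(1/2)}-\frac1{E_\dagger r}\le3. \tag{1}$$
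The numerator measures how fast misperception becomes detectable. The denominator measures the squared bias that it can cause. Their integrated ratio is bounded for every mediator distribution.

## 5. An interval that attains the lower bound

We now take $M$ to be integer-valued. The interval below is centered at the plug-in estimator of $\Psi_F$. When no required cell is empty, this is the weighted iterative conditional expectation estimator of WSS with saturated working models.

**Algorithm 1 (Honest interval without determinism).**

1. Let $N_a$ be the number of individuals with $A=a$. If either count is zero, return $[0,1]$. Otherwise put $\beta=\alpha/8$, and let $\hat f_a$ be the empirical mass function of $M$ in group $a$.

2. Let $N_{\circ m}$ be the number of individuals with $(A,M)=(\circ,m)$. Let $\bar Y_m$ be their mean outcome, or 0 if there are none. Compute
$$\hat\psi=\sum_m\hat f_\dagger(m)\bar Y_m,\qquad \hat\Psi=\frac1n\sum_i\{I(A_i=\dagger)Y_i+I(A_i=\circ)\hat\psi\}.$$

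3. For this step only, add independent Uniform$(0,1)$ noise to each $M_i$. Let $T_a$ count the values in group $a$ that lie outside the range of the other group. With $1/0=\infty$, put
$$\hat\lambda=\min\Big(1,\frac{2N_\dagger}{\beta N_\circ T_\dagger}\Big),\qquad \hat\gamma=\min\Big(1,\frac{2N_\circ}{\beta N_\dagger T_\circ}\Big).$$

4. Compute
$$\hat v=\sum_{m:N_{\circ m}>0}\frac{\hat f_\dagger(m)^2}{N_{\circ m}},\qquad \hat W(\lambda)=\sum_m\hat f_\dagger(m)\min\Big\{1,\frac{\lambda\hat f_\dagger(m)}{\hat f_\circ(m)}\Big\},$$
where the minimum is defined to be 1 whenever $N_{\circ m}=0$.

5. Return $[\hat\Psi-R,\hat\Psi+R]\cap[0,1]$, where
$$R=49\beta^{-2}\big\{N_\dagger^{-1/2}+\hat v^{1/2}+\hat W(\hat\lambda)+\hat\lambda N_\circ/N_\dagger+\hat\gamma\big\}.$$

**Theorem 4 (Coverage and length).** *Let $M$ be integer-valued.*

*(a) For every $n$, Algorithm 1 is honest over $\mathcal C_1$.*

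*(b) Suppose that $P$ satisfies Assumption 1 and that, on the support of $M$,*
$$\operatorname{logit}P(A=\dagger\mid M=m)=\theta_0+\theta_1m,\qquad\theta_1\ne0. \tag{2}$$
*Then the interval has length $O_P\{w_n(P)\}$. If $P$ is also nondegenerate, then $\ell_n(P)\asymp w_n(P)$.*

*(c) With $\hat\lambda$ and $\hat\gamma$ replaced by 0, the interval is honest over $\mathcal C_0$. Under Assumption 1, (2) and $E_\dagger r<\infty$, its length is $O_P(n^{-1/2})$.*

Coverage does not depend on (2), and the algorithm uses no knowledge of $P$. Part (c) shows that the barrier in Theorem 3 comes from dropping determinism. At the laws constructed for Theorem 3(b), honest intervals of length $O_P(n^{-1/2})$ exist for $\varepsilon=0$ and for no $\varepsilon>0$.

## 6. Applications

**Opioid use.** WSS report that about 5% of their sample used opioids, and they estimate a five-year effect of 0.25 percentage points. The proof of Corollary 1(b) applies within levels of baseline covariates. If opioid use is more frequent among patients in pain at every level, the identified set under Assumptions 1–3 is therefore about 5 percentage points wide and includes no effect. Theorem 1 shows how the set narrows as limits on misperception are imposed.

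**Geometric tails.** Fix $\nu>0$. Take $r(m)=2^m$ and $f_\dagger(m)=f_\circ(-m)$ for all integers $m$, with $f_\dagger(m)\propto2^{-\nu m}$ for $m\ge0$. Then $\Psi$ is identified and $F_\dagger(r>t)\asymp t^{-\nu}$ for $t\ge1$. It follows that $\lambda_n=\gamma_n\asymp n^{-1/(1+\nu)}$. At nondegenerate laws, Theorem 4(b) gives the following orders.

| Tail index | Efficiency bound for $\Psi_F$ | Concealed misperception $\lambda_n$ | $\ell_n(P)$ |
|---|---|---|---|
| $\nu<1$ | infinite | $\ll n^{-1/2}$ | $n^{-\nu/(1+\nu)}$ |
| $\nu=1$ | infinite | $\asymp n^{-1/2}$ | $n^{-1/2}\log n$ |
| $\nu>1$ | finite | $\gg n^{-1/2}$ | $n^{-1/(1+\nu)}$ |

Beyond $\nu=1$, better overlap makes inference less precise.

**Gaussian tails.** On the integers, let $f_\circ(m)\propto e^{-m^2/(2\sigma^2)}$ and $f_\dagger(m)\propto e^{-(m-\Delta)^2/(2\sigma^2)}$, with $\Delta>0$. The largest $m$ with $f_\circ(m)\ge1/n$ is $m_n=\sigma\sqrt{2\log n}+O(1)$. Since $F_\dagger(M>m_n)=O\{r(m_n)/n\}$, we have $\lambda_n\asymp1/r(m_n)$, and $\gamma_n$ has the same order. Also $E_\dagger r<\infty$. Hence, at nondegenerate laws,
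$$\ell_n(P)\asymp\exp\{-(\Delta/\sigma)\sqrt{2\log n}\}.$$
Here the observed law implies determinism and the efficiency bound is finite. Nevertheless, honest intervals shrink more slowly than every power of $n$.

## 7. Discussion

Determinism serves two purposes in the analysis of WSS: it identifies the effect, and it permits $\sqrt n$ inference. At nondegenerate laws, an unbounded mediator likelihood ratio can replace it for the first purpose. No mediator distribution can replace it for the second.

The barrier comes from one kind of error. In Example 1, it is overlooked pain that is related to prognosis. Suppose that $\lambda=0$, or that $A_M$ is independent of $U$ given $A$. The proof of Lemma 1 below then gives $|\Psi-\Psi_F|\le\gamma$, so Algorithm 1 remains honest with $\hat\lambda=0$. Under (2) and $E_\dagger r<\infty$, Appendix D shows that its length is $O_P(n^{-1/2}+\gamma_n)$. This is $O_P(n^{-1/2})$ when, for example, $f_\circ(m)\propto2^m$ and $f_\dagger(m)\propto4^m$ on $m\le0$.

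The results have limits. The lower bounds allow arbitrary mediators, but the matching upper bound is proved only for integer-valued mediators satisfying (2). The constants in Algorithm 1 establish the order of the length and are too large for practical use. Sections 4 and 5 omit covariates. Models that tie misperception rates together across covariate levels may allow shorter intervals, and we leave them open.

## References

Blanchard, G., Lee, G. and Scott, C. (2010). Semi-supervised novelty detection. *Journal of Machine Learning Research* 11.

Bonvini, M. and Kennedy, E. H. (2022). Sensitivity analysis via the proportion of unmeasured confounding. *Journal of the American Statistical Association* 117.

Cai, T. T., Low, M. G. and Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. *Annals of Statistics* 41.

Ding, P. and VanderWeele, T. J. (2016). Sharp sensitivity bounds for mediation under unmeasured mediator-outcome confounding. *Biometrika* 103.

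Fulcher, I. R., Shpitser, I., Marealle, S. and Tchetgen Tchetgen, E. J. (2020). Robust inference on population indirect causal effects: the generalized front door criterion. *Journal of the Royal Statistical Society B* 82.

Glynn, A. N. and Kashin, K. (2018). Front-door versus back-door adjustment with unmeasured confounding. *Journal of the American Statistical Association* 113.

Henry, M., Kitamura, Y. and Salanié, B. (2014). Partial identification of finite mixtures in econometric models. *Quantitative Economics* 5.

Horowitz, J. L. and Manski, C. F. (1995). Identification and robustness with contaminated and corrupted data. *Econometrica* 63.

Jochmans, K., Henry, M. and Salanié, B. (2017). Inference on two-component mixtures under tail restrictions. *Econometric Theory* 33.

Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* 78.

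Manski, C. F. (1990). Nonparametric bounds on treatment effects. *American Economic Review* 80.

*Partial identification for binary causal mediation effects* (2025). arXiv:2512.11549.

Pearl, J. (1995). Causal diagrams for empirical research. *Biometrika* 82.

Robins, J. M. and Richardson, T. S. (2010). Alternative graphical causal models and the identification of direct effects. In *Causality and Psychopathology*. Oxford University Press.

Rosenbaum, S. (1953). Tables for a nonparametric test of dispersion. *Annals of Mathematical Statistics* 24.

Scott, C., Blanchard, G. and Handy, G. (2013). Classification with asymmetric label noise: consistency and maximal denoising. *Conference on Learning Theory*.

*Sharp mediation analysis with recanting witnesses* (2026). arXiv:2612.15458.

Wen, L., Sarvet, A. L. and Stensrud, M. J. (2023). Causal effects of intervening variables in settings with unmeasured confounding. arXiv:2305.00349.

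## Appendix A. Derivation of the sharp bounds

### A.1 Reduction of the causal model

Let $G_x$ be the law of $M^x$, and put
$$\pi_{ax}=P(A=a,A_M=x),\qquad e_a=P(A_M\ne a\mid A=a),$$
$$K_{ax}(m)=E\{k(U,a,m)\mid A=a,A_M=x\}.$$
When $\pi_{ax}=0$, take $K_{ax}$ to be any function into $[0,1]$. Assumption 3 states that $\zeta:=1-e_\dagger-e_\circ>0$. Assumption 2 gives
$$F_\dagger=(1-e_\dagger)G_\dagger+e_\dagger G_\circ,\qquad F_\circ=e_\circ G_\dagger+(1-e_\circ)G_\circ. \tag{3}$$
In particular, each $G_x$ has a density $g_x$ with respect to $\mu$. Assumption 2 also gives
$$p_af_ab_a=\sum_x\pi_{ax}g_xK_{ax}, \tag{4}$$
$$\Psi-E(Y)=\sum_a\pi_{a\circ}\int K_{a\circ}(g_\dagger-g_\circ)\,d\mu. \tag{5}$$

Conversely, any choice of $\pi$, $G_x$ and measurable $K_{ax}\in[0,1]$ is realized under Assumption 2. Let $U$ be a latent pair with law $\pi$ that determines the natural values $(A,A_M)$, and set $k((a,x),a,m)=K_{ax}(m)$.

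Since $\lambda=e_\circ/(1-e_\dagger)<1$ and $\gamma=e_\dagger/(1-e_\circ)<1$, equation (3) is equivalent to
$$(1-\lambda)g_\circ=f_\circ-\lambda f_\dagger,\qquad(1-\gamma)g_\dagger=f_\dagger-\gamma f_\circ. \tag{6}$$
Thus $\lambda\le\lambda_\infty$ and $\gamma\le\gamma_\infty$. If $D>0$, both limits are below 1, and every pair in $[0,\lambda_\infty]\times[0,\gamma_\infty]$ yields a solution of (3). To obtain it, define $g_x$ by (6) and take
$$e_\circ=\frac{\lambda(1-\gamma)}{1-\lambda\gamma},\qquad e_\dagger=\frac{\gamma(1-\lambda)}{1-\lambda\gamma},\qquad\text{so that}\quad\zeta=\frac{(1-\lambda)(1-\gamma)}{1-\lambda\gamma}.$$

### A.2 Proof of Theorem 1

Fix such a pair and put $\tau=\gamma/(1-\gamma)$. The preceding formulas give
$$g_\dagger-g_\circ=\delta/\zeta,\qquad\pi_{a\circ}=\zeta\Lambda_a,\qquad\zeta g_\circ=1/q.$$
Put $J_a=\Lambda_aK_{a\circ}$. Then (5) reads $\Psi-E(Y)=\sum_a\int J_a\delta\,d\mu$.

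Given $K_{a\circ}\in[0,1]$, equation (4) has a solution $K_{a\dagger}\in[0,1]$ if and only if
$$\pi_{a\circ}g_\circ K_{a\circ}\le p_af_ab_a\quad\text{and}\quad\pi_{a\circ}g_\circ(1-K_{a\circ})\le p_af_a(1-b_a).$$
Equivalently,
$$\Lambda_a-\min\{\Lambda_a,\ qp_af_a(1-b_a)\}\ \le\ J_a\ \le\ \min\{\Lambda_a,\ qp_af_ab_a\}.$$
These constraints are pointwise in $m$, and $J_a=\Lambda_ab_a$ satisfies them.

Choosing the upper endpoint where $\delta>0$ and the lower endpoint elsewhere gives the maximum. It equals $B^+(\lambda,\tau)$, because $\int\delta_-\,d\mu=D$ and $\Lambda_\dagger+\Lambda_\circ=p_\circ+\tau$. The opposite choice gives the minimum $-B^-(\lambda,\tau)$. Convex combinations give every intermediate value.

The derivative of $q$ in $\lambda$ has the sign of $(1+\tau)(f_\dagger-\gamma f_\circ)\ge0$. So these intervals increase with $\lambda$, and we may take $\lambda=\bar\lambda$. Each minimum in $B^\pm$ is a minimum of affine functions of $\tau$. Hence $B^\pm$ is concave in $\tau$, and it is continuous by dominated convergence. The union of the intervals over $\tau\in[0,\bar\tau]$ is therefore the stated interval. ∎

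## Appendix B. Bias and the lower bound

We use two elementary facts. First, $W$ is nondecreasing and concave with $W(0)=0$. Second, $\min(1,\lambda r)\ge\lambda/(\lambda+1/r)$ and $E_\dagger(1/r)=1$, so Jensen's inequality gives
$$W(\lambda)\ge\frac{\lambda}{1+\lambda},\qquad V(t)=tW(1/t)\ge\frac t{1+t}. \tag{7}$$

**Lemma 1.** *Every model in $\mathcal C_1$ satisfies $|\Psi-\Psi_F|\le\gamma+3W(\lambda)$.*

*Proof.* In the group $A=\dagger$,
$$|E(Y^\dagger\mid A=\dagger)-E(Y\mid A=\dagger)|\le e_\dagger\le\gamma.$$

In the group $A=\circ$, we have $E(Y^\dagger\mid A=\circ)=\int\bar K\,dG_\dagger$, where $\bar K=e_\circ K_{\circ\dagger}+(1-e_\circ)K_{\circ\circ}$. By (6), $F_\dagger=(1-\gamma)G_\dagger+\gamma F_\circ$. Replacing $G_\dagger$ by $F_\dagger$ therefore changes the integral by at most $\gamma$.

By (4), $b_\circ=\omega K_{\circ\dagger}+(1-\omega)K_{\circ\circ}$ with $\omega=e_\circ g_\dagger/f_\circ$. By (3), $\omega\le\min(1,\lambda r)$. Hence
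$$E_\dagger|\bar K-b_\circ|\le e_\circ+W(\lambda)\le3W(\lambda),$$
using $e_\circ\le\lambda<1$ and (7). Averaging over the two groups completes the proof. ∎

**Lemma 2.** *Let $P$ be nondegenerate, let $0<u\le1/4$, and put $c_0=\kappa D\min(p_\dagger,p_\circ)/3$.*

*(i) Two models in $\mathcal C_u$ share an observed law within total variation distance $H(2u)$ of $P$, and have values of $\Psi$ at least $c_0W(u)$ apart.*

*(ii) The same holds with distance $H^*(2u)$ and separation $c_0u$.*

*Proof.* In both parts we keep $p_a$ and $b_a$ unchanged. Convexity and $H(1)=H^*(1)=D$ show that $H(2u)$ and $H^*(2u)$ are at most $D/2$.

(i) Put $Z=1+H(2u)$, and replace $f_\circ$ by the density
$$f_\circ'=\max(f_\circ,2uf_\dagger)/Z.$$
This moves $F_\circ$ by at most $H(2u)$ in total variation. The new law is therefore at distance at least $D/2$ from $F_\dagger$. Take
$$e_\circ=e:=u/Z,\qquad e_\dagger=0,\qquad g_\dagger=f_\dagger,\qquad g_\circ=\frac{f_\circ'-ef_\dagger}{1-e}.$$
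The probability of misperception given $(A,M)=(\circ,m)$ is then
$$\omega=ef_\dagger/f_\circ'=\min(ur,1/2).$$
With $s=\operatorname{sign}(g_\dagger-g_\circ)$, define two models by
$$K_{\circ\circ}=b_\circ\pm\kappa s\omega,\qquad K_{\circ\dagger}=b_\circ\mp\kappa s(1-\omega),\qquad K_{\dagger\dagger}=b_\dagger.$$
All values lie in $[0,1]$. Both models satisfy (3) and (4) for the modified law, and both belong to $\mathcal C_u$. By (5), their values of $\Psi$ differ by $2\kappa p_\circ Q$, where
$$Q=\int\omega|f_\dagger-f_\circ'|\,d\mu=E_\dagger|\omega-e|.$$
Since $\omega\ge e$ wherever $f_\dagger\ge f_\circ'$, we have $Q\ge eD/2$. Consequently
$$W(u)/2\le E_\dagger\omega\le Q+e\le3Q/D.$$
The separation is thus at least $\kappa p_\circ DW(u)/3$.

(ii) Put $Z=1+H^*(2u)\le3/2$, and replace $f_\dagger$ by $f_\dagger'=\max(f_\dagger,2uf_\circ)/Z$. Take
$$e_\dagger=e:=u/Z,\qquad e_\circ=0,\qquad g_\circ=f_\circ,\qquad g_\dagger=\frac{f_\dagger'-ef_\circ}{1-e}.$$
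With $\omega=ef_\circ/f_\dagger'\le1/2$ and $s=\operatorname{sign}(g_\dagger-g_\circ)$, set
$$K_{\dagger\circ}=b_\dagger\pm\kappa s(1-\omega),\qquad K_{\dagger\dagger}=b_\dagger\mp\kappa s\omega,\qquad K_{\circ\circ}=b_\circ.$$
Again the two models lie in $\mathcal C_u$ and have the same observed law. By (5), their separation is
$$2\kappa p_\dagger e\int(1-\omega)|g_\dagger-g_\circ|\,d\mu\ \ge\ \kappa p_\dagger e\int|f_\dagger'-f_\circ|\,d\mu\ \ge\ \kappa p_\dagger eD\ \ge\ c_0u.\qquad∎$$

**Proof of Corollary 1.** (a) If $\lambda_\infty=\gamma_\infty=0$, every compatible model is deterministic, so $\Psi=\Psi_F$. If $\lambda_\infty>0$, then $H(2u)=0$ for small $u>0$. Lemma 2(i) then gives two models with observed law $P$ and different values of $\Psi$. If $\gamma_\infty>0$, use Lemma 2(ii).

(b) By (3) and Assumption 3, $G_\dagger\{1\}<G_\circ\{1\}$. Both $P$ and $\Psi$ depend only on $(\pi,G,K)$. We may therefore generate the counterfactuals from two independent uniform variables $\xi_1,\xi_2$, independent of $(A,A_M)$:
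$$M^x=I(\xi_1\le G_x\{1\}),\qquad Y^x=I\{\xi_2\le K_{A,A_M}(M^x)\}.$$
Then $M=0$ implies $M^\dagger=0$ and $Y^\dagger=Y$, which proves the bounds.

For sharpness, let $G_\dagger$ and $G_\circ$ be point masses at 0 and 1. Take $\pi_{a\circ}=P(A=a,M=1)$, $K_{a\dagger}(0)=b_a(0)$ and $K_{a\circ}(1)=b_a(1)$. These choices reproduce $P$ and satisfy Assumption 3. The values $K_{a\circ}(0)$ are free in $[0,1]$, and varying them gives the whole interval. ∎

**Proof of Theorem 2.** Choose $\eta>0$ with $\eta\le\min(1/8,\varepsilon/2)$ and $1-2\alpha-2\eta>1/2$. If $W(\lambda_n)\ge\gamma_n$, apply Lemma 2(i) with $u=\eta\lambda_n$. Otherwise apply Lemma 2(ii) with $u=\eta\gamma_n$.

By convexity of $H$ and $H^*$ and concavity of $W$, we obtain two models in $\mathcal C_\varepsilon$ with the following properties. Their common observed law $P'$ is within $2\eta/n$ of $P$. Their values of $\Psi$ are at least $c_0\eta w_n/2$ apart.

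Under $P'$, an honest interval contains both values with probability at least $1-2\alpha$. The laws of the sample under $P$ and $P'$ differ by at most $2\eta$ in total variation. Hence
$$P(|I_n|\ge c_0\eta w_n/2)\ge1-2\alpha-2\eta>1/2.\qquad∎$$

## Appendix C. Proof of Theorem 3

**(a)** We have
$$H(\lambda)=E_\dagger(\lambda-1/r)_+=\int_0^\lambda F_\dagger(r>1/u)\,du,\qquad V(t)=\int_0^tF_\dagger(r>u)\,du.$$
Thus $H'(\lambda)=V'(1/\lambda)$ almost everywhere. Also $W(\lambda)=\lambda V(1/\lambda)$. Substituting $t=1/\lambda$ gives
$$\int_0^2\frac{H'(\lambda)}{W(\lambda)^2}\,d\lambda=\int_{1/2}^\infty\frac{V'(t)}{V(t)^2}\,dt=\frac1{V(1/2)}-\frac1{E_\dagger r}.$$
This is at most 3 by (7), which proves (1).

Put $W_n=W(\lambda_n)$. On $[\lambda_{n+1},\lambda_n]$ we have $W\le W_n$, and $H$ increases by $1/\{n(n+1)\}$. Therefore
$$\sum_{n\ge1}\frac1{n(n+1)W_n^2}\le3.$$
Since $W_n$ is nonincreasing,
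$$\frac1{nW_n^2}\le\sum_{j\ge n}\frac1{j(j+1)W_j^2}\longrightarrow0.$$
Both claims now follow from Theorem 2.

**(b)** If $v_n$ does not tend to zero, the interval $[0,1]$ suffices. Otherwise, for $m\ge1$, let $n_m$ be the least $n$ with $v_n\le2^{-m}$. Using $1/n_m\le\sum_{n\ge n_m}n^{-2}$ and monotonicity of $v_n$,
$$\sum_{m\ge1}\frac{4^m}{n_m}\ \le\ \sum_n\frac1{n^2}\sum_{m\ge1:\,2^m\le1/v_n}4^m\ \le\ \frac43\sum_n\frac1{(nv_n)^2}<\infty. \tag{8}$$

Choose $\rho>0$ with $\rho\sum_{m\ge1}(1+2^m)/n_m<1$. For $m\ge1$ define
$$f_\circ(m)=f_\dagger(-m)=\rho/n_m,\qquad f_\dagger(m)=f_\circ(-m)=\rho2^m/n_m.$$
The remaining mass is the same for both laws, and we place it at 0. Let $p_\dagger=1/2$, and let $Y$ be an independent fair coin.

This law is nondegenerate. It has $r(m)=2^m$, so it satisfies (2), and $E_\dagger r<\infty$ by (8).

For large $n$, choose $m\ge1$ with $2^{-m-1}<v_n\le2^{-m}$. Then $n\ge n_m$. From $1/n=H(\lambda_n)\ge\lambda_nf_\dagger(m)-f_\circ(m)$ we obtain
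$$\lambda_n\le(1+1/\rho)2^{-m}=O(v_n).$$
By symmetry $\gamma_n=\lambda_n$. Since $W(\lambda_n)\le\lambda_nE_\dagger r$, we have $w_n=O(v_n)$. Theorem 4(b) completes the proof. ∎

## Appendix D. Proof of Theorem 4

### D.1 Coverage

Fix a model in $\mathcal C_1$ with misperception ratios $\lambda,\gamma$. Coverage is automatic if an exposure group is empty. Otherwise, given the exposures, the two groups are independent samples. We exclude eight events, each of probability at most $\beta$.

*Step 1: sampling error.* Put $\psi=\int b_\circ\,dF_\dagger$ and $\hat u=\sum_{m:N_{\circ m}=0}\hat f_\dagger(m)$. Replacing $\hat\psi$ by $\psi$ in $\hat\Psi$ gives an unbiased estimator of $\Psi_F$ with variance at most $1/(4n)$. Moreover,
$$|\hat\psi-\psi|\le\Big|\sum_m\hat f_\dagger(m)b_\circ(m)-\psi\Big|+\Big|\sum_{m:N_{\circ m}>0}\hat f_\dagger(m)\{\bar Y_m-b_\circ(m)\}\Big|+\hat u.$$
Given the exposures, the first expression in absolute values has mean zero and variance at most $1/(4N_\dagger)$. Given the exposures and mediators, the second has mean zero and variance at most $\hat v/4$. By Chebyshev's inequality, outside three excluded events,
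$$|\hat\Psi-\Psi_F|\le\beta^{-1/2}(N_\dagger^{-1/2}+\hat v^{1/2})+\hat u. \tag{9}$$

*Step 2: misperception.* Condition on the exposures from now on. By (6), $\lambda F_\dagger\le F_\circ$, and adding noise preserves this inequality. The expected mass of a continuous law outside the range of $N_\circ$ draws from it is $2/(N_\circ+1)$. Hence $E(\lambda T_\dagger)\le2N_\dagger/N_\circ$.

Markov's inequality gives $P(\lambda>\hat\lambda)\le\beta$. Similarly, $P(\gamma>\hat\gamma)\le\beta$. This excludes two more events.

*Step 3: the bias bound.* We show that, outside three further events,
$$W(\lambda)\le16\beta^{-2}\big\{\hat W(\lambda)+\lambda N_\circ/N_\dagger+N_\dagger^{-1/2}\big\}. \tag{10}$$
We may assume $\lambda>0$. On the support of $M$, put
$$h_m=f_\dagger\min(1,\lambda r),\qquad\tilde h_m=f_\dagger\min(1,\lambda f_\dagger/\hat f_\circ),\qquad\xi_m=\hat f_\circ/f_\circ,$$
with all functions evaluated at $m$. Then $\sum_mh_m=W(\lambda)$, $E\xi_m=1$, and $\tilde h_m\ge h_m/(1+\xi_m)$. By the Cauchy–Schwarz inequality,
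$$W(\lambda)^2\le\Big(\sum_m\tilde h_m\Big)\Big(\sum_mh_m(1+\xi_m)\Big).$$
The last factor has mean $2W(\lambda)$. By Markov's inequality, outside one event,
$$W(\lambda)\le(2/\beta)\sum_m\tilde h_m.$$

Now condition also on group $\circ$, and divide the values of $m$ into three sets.

- Values with $N_{\circ m}=0$ contribute their $F_\dagger$-mass to $\sum_m\tilde h_m$. By Chebyshev's inequality, outside one event, this is at most $\hat u+(\beta N_\dagger)^{-1/2}$.

- Values with $N_{\circ m}>0$ and $N_\dagger f_\dagger(m)<8/\beta$ contribute at most $8\lambda N_\circ/(\beta N_\dagger)$ in total.

- For each remaining value, Chebyshev's inequality gives $P\{\hat f_\dagger(m)<f_\dagger(m)/2\}\le\beta/2$. By Markov's inequality, outside one event, the values with $\hat f_\dagger(m)\ge f_\dagger(m)/2$ carry at least half of this set's contribution. For each of them, $\tilde h_m$ is at most four times the corresponding term of $\hat W(\lambda)$. This set therefore contributes at most $8\{\hat W(\lambda)-\hat u\}$.

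Adding the three contributions proves (10).

The function $\hat W$ is nondecreasing and at least $\hat u$. Lemma 1, (9), (10) and Step 2 therefore give $|\hat\Psi-\Psi|\le R$ with probability at least $1-8\beta=1-\alpha$. This proves (a). On $\mathcal C_0$ we have $\Psi=\Psi_F$, so (9) alone proves the coverage claim in (c).

### D.2 Length

Assume (2). With probability tending to one, $N_\dagger$ and $N_\circ$ both exceed a fixed positive multiple of $n$. We condition on such exposures.

*Step 1: $\hat\lambda=O_P(\lambda_n)$ and $\hat\gamma=O_P(\gamma_n)$.* We treat $\hat\lambda$ with $r$ increasing. The other cases follow by reversing the order of the mediator values or exchanging the groups. If $\lambda_n$ does not tend to zero, the claim follows from $\hat\lambda\le1$. So suppose that $\lambda_n\to0$.

After noise is added, let $\phi(y)$ be the mass in group $\dagger$ of the upper half-line whose mass in group $\circ$ is $y$. Since $r$ is increasing, $\phi$ is nondecreasing and concave, with $\phi(0)=0$.

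Put $y_*=F_\circ(r>1/\lambda_n)$. The equation $H(\lambda_n)=1/n$ states that $\phi(y_*)=(y_*+1/n)/\lambda_n$. Using concavity below $y_*$ and monotonicity above it,
$$\phi(y)\ge\min(y,1/n)/\lambda_n.$$

Let $y$ be the mass in group $\circ$ above that group's sample maximum. For $s\in(0,1)$, we have $P(y<s/n)\le s$. When $y\ge s/n$, the count $T_\dagger$ is at least a conditionally binomial variable with mean at least $sN_\dagger/(n\lambda_n)$. This mean tends to infinity, so the variable exceeds half of it with probability tending to one. Hence $\hat\lambda=O_P(\lambda_n)$.

*Step 2: the remaining terms.* Let $t\ge1/2$ be deterministic, possibly depending on $n$. By (2), the values of $r$ lie in a geometric progression. Therefore $\sum_{m:r(m)\le t}r(m)=O(t)$. Since $(1-y)^N\le1/(Ny)$,
$$E\hat u=\sum_mf_\dagger(m)\{1-f_\circ(m)\}^{N_\circ}\le F_\dagger(r>t)+O(t/n).$$

Let $S_t$ be the part of the sum defining $\hat v$ in which $r(m)\le t$. The binomial bounds
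$$E\hat f_\dagger(m)^2\le f_\dagger(m)^2+\frac{f_\dagger(m)}{N_\dagger},\qquad E\frac{I(N_{\circ m}>0)}{N_{\circ m}}\le\min\Big\{1,\frac2{N_\circ f_\circ(m)}\Big\}$$
and independence of the groups give
$$ES_t\le2V(t)/N_\circ+1/N_\dagger=O\{V(t)/n\}.$$
The last step uses $V(t)\ge1/3$, from (7).

Writing $\hat F_\dagger$ for the empirical law in group $\dagger$, we also have
$$\hat v\le\hat F_\dagger(r>t)^2+S_t,\qquad\hat W(\hat\lambda)\le\hat u+\hat F_\dagger(r>t)+\hat\lambda N_\circ S_t.$$
Markov's inequality now yields
$$R=O_P\Big\{F_\dagger(r>t)+\frac tn+\sqrt{\frac{V(t)}n}+\hat\lambda V(t)+\hat\gamma\Big\}. \tag{11}$$

*Step 3: choice of $t$.* For (b), take $t=1/\lambda_n$ and write $W_n=W(\lambda_n)$. Then $F_\dagger(r>t)\le W_n$ and $\lambda_nV(t)=W_n$. Also
$$1/n=H(\lambda_n)\le\lambda_nF_\dagger(r>t).$$
It follows that $t/n\le W_n$ and $V(t)/n=W_nt/n\le W_n^2$. Step 1 and (11) give $R=O_P(W_n+\gamma_n)$. Together with Theorem 2, this proves (b).

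For (c), take $t=\sqrt n$. Since $V(t)\le E_\dagger r$ and $F_\dagger(r>t)\le E_\dagger r/t$, equation (11) with $\hat\lambda=0$ gives $R=O_P(n^{-1/2}+\hat\gamma)$. This is the bound used in Section 7, and setting $\hat\gamma=0$ proves (c). ∎
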